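\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\N{{\mathcal N}}
\def\w{\omega}

\begin{document}

\title{Noisy Optimization: A Short Proof of Convergence with a Fixed Number of Resamplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cauwet \cite{cauwet} showed that an evolution strategy which converges log-linearly without noise still does so with a constant number $Y$ of resamplings, if the noise vanishes at the optimum sufficiently faster than multiplicative noise. Her proof estimates near-ties and large errors separately, then balances the two with an auxiliary threshold. We replace these steps with one first-moment bound, obtained by freezing the error of one individual and integrating over the position of its competitor. The proof is self-contained and takes about a page. It also gives a weaker, dimension-free condition on the noise, and an explicit value of $Y$.
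\end{abstract}

\section{Introduction}

In black-box noisy optimization, a request at $x\in\R^d$ returns $f(x,\w)$, with a fresh independent copy of the random variable $\w$ at each request. The aim is to approach the minimizer of $x\mapsto\E[f(x,\w)]$, which we place at the origin. Evolution strategies (ES) do so by sampling a population and ranking it. To make the ranking more reliable, each individual can be evaluated $Y$ times and the results averaged. This paper concerns the situation where $Y$, the number of resamplings, can stay constant during the whole run.

\subsection{Convergence rates}

Write $\tilde x_m$ for the point submitted in the $m^{th}$ request. Convergence is called $\log$-linear if $\limsup_m \frac1m\log\|\tilde x_m\|<0$, and $\log$-$\log$ if this holds with $\log m$ as the denominator. The first rate is the usual one for an ES without noise \cite{auger}. The second is the usual one under noise of constant variance \cite{fabian,shamir}.

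\subsection{Noise models}

The standard models belong to the family
\begin{equation}
f(x,\w)=\|x\|^p+\|x\|^{pz/2}\,noise_\w .\label{model}
\end{equation}
For additive noise ($z=0$), Astete-Morales, Liu and Teytaud \cite{alt} obtain $\log$-$\log$ convergence by letting the number of resamplings grow. For multiplicative noise ($z=2$), Jebalia, Auger and Hansen \cite{jah} show that the scale-invariant $(1+1)$-ES converges or diverges according to how negative the noise can be. For $z>2$, Cauwet \cite[Theorem 1]{cauwet} obtains $\log$-linear convergence with a constant $Y$. This is the theorem that we reprove.

\subsection{The earlier proof and related arguments}

The only earlier proof that we know is the original one, which has four lemmas and a threshold $\delta_n=e^{-\gamma n}$. It estimates the probability of a spherical shell by a Taylor expansion and a case distinction. From this it bounds the probability that two fitness values are within $\delta_n$. It then bounds the probability of an error above $\delta_n/2$ by Chebyshev's inequality. Finally, it chooses $\gamma$ so that both bounds are summable.

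We keep the plan of \cite{cauwet}, which is to show that the noise probably never changes a ranking. The simplification is that we bound the probability of a misranking directly. The threshold, the two separate estimates, the case distinction and the choice of $\gamma$ all disappear.

The tools are standard. Gissler \cite{gissler} uses a similar coupling to compare a noise-free ES on a smooth function and on its quadratic model. Density bounds are a familiar way of controlling near-ties, in statistical ranking \cite{clv} and in noisy ES \cite{wanglu}. Zuk, Ein-Dor and Domany \cite{zuk} average the probability of an inversion over random true values, for Gaussian noise. Our Lemma \ref{density} is an easy relative of Ball's bound on the Gaussian surface area of convex sets \cite{ball}. No result of these papers is used in the proof.

\section{Theoretical analysis}

Section \ref{prel} fixes the algorithm and the noise-free hypothesis. Section \ref{noisy} states and proves the theorem. Throughout, $p\geq1$ and $\N$ is a standard Gaussian vector in $\R^d$.

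\subsection{Preliminary: the algorithm and the noise-free case}\label{prel}

We work in the framework of \cite{cauwet}, recalled in Alg. \ref{es}. The $\N_{n,i}$ are copies of $\N$ and the $\w_{n,i,k}$ are copies of $\w$. They are independent of each other and of the initial state. The {\em ranking} of $y_{n,1},\dots,y_{n,\lambda}$ is the list of the signs of the differences $y_{n,i}-y_{n,j}$.

\begin{algorithm}
\begin{algorithmic}
\STATE Start from $x_1\in\R^d$ and $\sigma_1>0$.
\FOR{$n=1,2,\dots$}
  \FOR{$i=1,\dots,\lambda$}
    \STATE $x_{n,i}\leftarrow x_n+\sigma_n\N_{n,i}$
    \STATE $y_{n,i}\leftarrow\frac1Y\sum_{k=1}^Y f(x_{n,i},\w_{n,i,k})$
  \ENDFOR
  \STATE $(x_{n+1},\sigma_{n+1})\leftarrow\mathrm{update}(x_{n,1},\dots,x_{n,\lambda},\ \mbox{ranking of the }y_{n,i},\ \sigma_n)$
\ENDFOR
\end{algorithmic}
\caption{\label{es}An ES with $Y$ resamplings. The update is any measurable rule with $\sigma_{n+1}>0$. It may also use earlier states, individuals and rankings, and an independent random seed.}
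\end{algorithm}

As usual for an ES, the update sees the fitness values only through their ranking. The pseudocode of \cite{cauwet} leaves this implicit, but the proof there relies on it, and the theorem needs it: a rule with access to the values could detect that $y_{n,1}\neq\|x_{n,1}\|^p$ and then diverge on purpose.

The {\em noise-free case} is Alg. \ref{es} with $\|x_{n,i}\|^p$ in place of $y_{n,i}$. Its $\log$-linear convergence is expressed by the following bounds, for all $n\geq1$:
\begin{align}
C'e^{-\alpha'n}&\leq\|x_n\|\leq Ce^{-\alpha n},\label{bx}\\
V'e^{-\alpha'n}&\leq\ \sigma_n\ \leq Ve^{-\alpha n}.\label{bs}
\end{align}

\subsection{Noisy case}\label{noisy}

\begin{theorem}\label{main}
Let $\delta\in(0,1)$, and assume that:
\begin{enumerate}[(i)]
\item for some $z>2$ and all $x$, $\E[f(x,\w)]=\|x\|^p$ and $\mathrm{Var}(f(x,\w))\leq\|x\|^{pz}$;
\item for some positive $\alpha,\alpha',C,C',V,V'$, with probability at least $1-\delta$, the noise-free run satisfies Eqs. \ref{bx} and \ref{bs} for all $n\geq1$;
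\item every individual is evaluated the same number $Y$ of times.
\end{enumerate}
Put $q=1+p(z-2)/2$, and suppose that $\alpha q>\alpha'$, that is,
\begin{equation}
z>2+\frac{2(\alpha'-\alpha)}{p\alpha}.\label{cond}
\end{equation}
Then the noisy run satisfies Eqs. \ref{bx} and \ref{bs} for all $n\geq1$, with the same constants, with probability at least $1-\delta-K/\sqrt Y$, where
\[
K=\frac{4\lambda^2\sqrt d\ \E\left[(C+V\|\N\|)^q\right]}{V'\,(e^{\alpha q-\alpha'}-1)}<\infty .
\]
In particular, this probability is at least $(1-\delta)^2$ for all $Y\geq Y_0=\left(\frac{K}{\delta(1-\delta)}\right)^2$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, if $Y\geq Y_0$, then with probability at least $(1-\delta)^2$,
\[
\limsup_m\frac{\log\|\tilde x_m\|}{m}\leq-\frac{\alpha}{\lambda Y}.
\]
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor}.}
We have $\tilde x_m=x_{n,i}$ for $n=\lceil m/(\lambda Y)\rceil$ and some $i$. Eqs. \ref{bx} and \ref{bs} then give $\|\tilde x_m\|\leq e^{-\alpha n}(C+V\|\N_{n,i}\|)$. Since $\P(\|\N\|>n)\leq d/n^2$, the Borel--Cantelli lemma shows that, almost surely, $\max_i\|\N_{n,i}\|\leq n$ for all large $n$. Taking logarithms gives the claim.\qed

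\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item {\bf Theorem \ref{main} contains Theorem 1 of \cite{cauwet}.} There, (ii) is assumed for every $\delta$, and the bound $(1-\delta)^2$ for large $Y$ is stated under the condition
\[
z>\max\left(\frac{2(p\alpha'-(\alpha-\alpha')d)}{p\alpha},\ \frac{2(2\alpha'-\alpha)}{\alpha}\right).
\]
The second term equals $2+4(\alpha'-\alpha)/\alpha$. Eq. \ref{bs} forces $\alpha'\geq\alpha$, and $p\geq1$, so this term alone is at least the right-hand side of Eq. \ref{cond}.
\item Suppose that, without noise, almost surely $x_n\neq0$ for all $n$ and both $\frac1n\log\|x_n\|$ and $\frac1n\log\sigma_n$ tend to a constant $-A<0$. As observed in \cite{cauwet}, (ii) then holds for every $\delta$ and all $0<\alpha<A<\alpha'$: take for $C$ and $C'$ suitable quantiles of $\sup_ne^{\alpha n}\|x_n\|<\infty$ and $\inf_ne^{\alpha'n}\|x_n\|>0$, and likewise for $V$ and $V'$. Choosing $\alpha$ and $\alpha'$ close to $A$ covers every $z>2$.
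\end{itemize}

\noindent{\bf Proof of Theorem \ref{main}.}
Call two individuals $X,X'$ with averaged evaluations $y,y'$ {\em misranked} if $(\|X\|^p-\|X'\|^p)(y-y')\leq0$. Ties thus count as misrankings.

\medskip
\noindent{\bf Sketch of proof.}
In a misranked pair, one individual lies in a spherical shell determined by the position and the error of the other. The probability of a shell is at most proportional to its width (Lemma \ref{density}), so only the mean absolute error matters (Lemma \ref{pair}). Summing over the iterations gives a geometric series.

\begin{lemma}\label{density}
For $x\in\R^d$ and $\sigma>0$, the density of $\|x+\sigma\N\|$ is at most $\sqrt d/\sigma$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $x+\sigma\N$. It vanishes at infinity, so $\varphi(r\theta)\leq\int_r^\infty\|\nabla\varphi(s\theta)\|\,ds$ for every unit vector $\theta$. In polar coordinates, the density of the norm at $r>0$ is therefore
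\[
\int_{S^{d-1}}\!\varphi(r\theta)\,r^{d-1}d\theta
\leq\int_{S^{d-1}}\int_r^\infty\!\|\nabla\varphi(s\theta)\|\,s^{d-1}ds\,d\theta
\leq\int_{\R^d}\|\nabla\varphi\| .
\]
(For $d=1$, $d\theta$ is the counting measure on $\{-1,1\}$.) Since $\nabla\varphi(u)=-\varphi(u)(u-x)/\sigma^2$, the last integral equals $\E\|\N\|/\sigma\leq\sqrt d/\sigma$.\qed
\end{proof}

\begin{lemma}\label{pair}
Fix $x\in\R^d$ and $\sigma>0$. Let $X,X'$ be independent copies of $x+\sigma\N$, each evaluated $Y$ times. Under (i),
\[
\P(X\mbox{ and }X'\mbox{ are misranked})\leq\frac{8\sqrt d}{\sigma\sqrt Y}\ \E\left[\|x+\sigma\N\|^q\right].
\]
\end{lemma}

\begin{proof}
Let $R=\|X\|$ and $R'=\|X'\|$, which are almost surely positive, and let $\varepsilon=y-R^p$ and $\varepsilon'=y'-R'^p$ be the errors. A misranking implies
\[
|R^p-R'^p|\leq|\varepsilon-\varepsilon'|\leq2\max(|\varepsilon|,|\varepsilon'|).
\]
By symmetry, its probability is at most $2\,\P(|R^p-R'^p|\leq2|\varepsilon|)$.

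Applying $|1-t|\leq|1-t^p|$ to $t=R'/R$, we see that this last event implies
\[
|R'-R|\leq2|\varepsilon|R^{1-p}.
\]
So $R'$ lies in an interval of length $4|\varepsilon|R^{1-p}$ determined by $(R,\varepsilon)$. As $R'$ is independent of $(R,\varepsilon)$, Lemma \ref{density} gives
\[
\P(X\mbox{ and }X'\mbox{ are misranked})\leq\frac{8\sqrt d}{\sigma}\ \E\left[|\varepsilon|R^{1-p}\right].
\]
Given $X$, the error $\varepsilon$ is centered with variance at most $R^{pz}/Y$. Hence $\E[\,|\varepsilon|\mid X]\leq R^{pz/2}/\sqrt Y$, and the lemma follows because $pz/2+1-p=q$.\qed
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{main}.}
Drive the noisy and the noise-free runs with the same initial state, seed and vectors $\N_{n,i}$. Below, $x_n$, $\sigma_n$ and $x_{n,i}$ refer to the {\em noise-free} run. Let $G_n$ be the event that Eqs. \ref{bx} and \ref{bs} hold at index $n$. Let $M_n$ be the event that the averages $\frac1Y\sum_kf(x_{n,i},\w_{n,i,k})$, which this run does not use, misrank some pair of its individuals at iteration $n$.

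If no $M_n$ occurs, then by induction on $n$ the two runs have the same individuals and the same rankings, so they coincide. The noisy run therefore satisfies Eqs. \ref{bx} and \ref{bs} for all $n$ with probability at least
\[
\P\Big(\bigcap_nG_n\setminus\bigcup_nM_n\Big)\geq1-\delta-\sum_{n\geq1}\P(G_n\cap M_n).
\]

The event $G_n$ depends only on $(x_n,\sigma_n)$, which is independent of the draws of iteration $n$. On $G_n$, we have $\sigma_n\geq V'e^{-\alpha'n}$ and $\|x_n+\sigma_n\N\|\leq e^{-\alpha n}(C+V\|\N\|)$. Conditioning on $(x_n,\sigma_n)$ and applying Lemma \ref{pair} to each of the at most $\lambda^2/2$ pairs, we get
\[
\P(G_n\cap M_n)\leq\frac{4\lambda^2\sqrt d\ \E\left[(C+V\|\N\|)^q\right]}{V'\sqrt Y}\ e^{-(\alpha q-\alpha')n}.
\]
Since $\alpha q>\alpha'$, these bounds sum to $K/\sqrt Y$. For $Y\geq Y_0$ this is at most $\delta(1-\delta)$, and $1-\delta-\delta(1-\delta)=(1-\delta)^2$.\qed

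\section{Discussion: when is a fixed number of resamplings enough?}

Under Eq. \ref{cond}, Theorem \ref{main} provides a sufficient number of resamplings. It is a worst-case value and should not be read as a tuning rule; for a self-adaptive ES in dimension 15, the experiments of \cite{cauwet} favor 12 to 20 resamplings.

When $\alpha=\alpha'$, Eq. \ref{cond} is just the assumption $z>2$. When $\alpha<\alpha'$, the following artificial example shows that it cannot be relaxed for the class of algorithms considered. The example plays no role in the proof above.

\begin{property}
Let $0<\alpha<\alpha'$ and $z>2$ be such that $\alpha q\leq\alpha'$. There are a function and an ES satisfying (i), and (ii) for every $\delta$, such that for every $Y$ the noisy run almost surely violates Eq. \ref{bs}.
\end{property}

\begin{proof}
Take $d=1$, $\lambda=2$ and Eq. \ref{model} with standard Gaussian noise. The ES follows the schedule $(x_n,\sigma_n)=(e^{-\alpha n},e^{-\alpha'n})$ as long as the ranking it receives is that of $|x_{n,1}|,|x_{n,2}|$. After the first disagreement, it keeps its step-size equal to $1$. Then (ii) holds with $C=C'=V=V'=1$.

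Let $\N_1,\N_2$ be independent copies of $\N$, and put $s_n=e^{-(\alpha'-\alpha)n}$ and $a_{n,i}=|1+s_n\N_i|$. Consider iteration $n$ on schedule with mutations $\N_1,\N_2$, and divide all fitness values by $e^{-\alpha pn}s_n$. The true difference is $(a_{n,1}^p-a_{n,2}^p)/s_n$, which tends to $p(\N_1-\N_2)$. Given $\N_1,\N_2$, the difference of the errors is a centered Gaussian with variance
\[
e^{2(\alpha'-\alpha q)n}\ \frac{a_{n,1}^{pz}+a_{n,2}^{pz}}{Y}\ \geq\ \frac{a_{n,1}^{pz}+a_{n,2}^{pz}}{Y}\ \longrightarrow\ \frac2Y .
\]
By Fatou's lemma, the probability of a disagreement has a positive lower limit as $n\to\infty$. The iterations use independent draws, so the run almost surely leaves the schedule.\qed
\end{proof}

\section{Conclusion}

Cauwet's theorem follows from a bound on the density of the norm of a Gaussian vector, a first-moment estimate for one pair of individuals, and a geometric series. The same argument gives the exact condition on $z$ for this framework, and shows that the noise lowers the guaranteed probability of convergence by at most $K/\sqrt Y$.

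\medskip
\noindent{\bf Further work.}
Like the original proof, ours asks that no ranking ever be changed. At $z=2$ the geometric series diverges, so a result for multiplicative noise would call for an argument that tolerates occasional misrankings.

\end{document}
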